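# StreamMed: Efficient Causal Mediation Analysis under Minimal Smoothness with One Pass of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for causal inference with deep neural networks (DNNs) usually concern exact empirical risk minimizers, and they require twice the smoothness that is necessary. The estimators known to be efficient under minimal Hölder conditions instead rely on $U$-statistics of diverging order. We show that stochastic gradient descent (SGD) makes such explicit corrections unnecessary. Our method, $\mathsf{StreamMed}$, trains ReLU networks of polynomial size by one pass of SGD and inserts them into the first-order influence function. It (1) is semiparametrically efficient for total, natural direct and natural indirect effects under the minimal Hölder conditions, (2) needs no assumption on the covariate distribution beyond bounded support, and (3) adapts to the smoothness and to the intrinsic dimension of the covariates without tuning. This solves an open problem of Xu, Liu and Liu (2022). We also find the exact smoothness threshold of the method as a function of network depth. Below it, implicit regularization can drive the coverage of confidence intervals to zero, even for single-index nuisance functions.

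## 1 Introduction

DNNs are now common estimators of the nuisance functions in semiparametric causal inference. Farrell et al. (2021) justified this practice for total effects. Xu et al. (2022) did so for natural direct and indirect effects (NDE/NIE) with their method $\mathsf{DeepMed}$. They left two problems open.

(1) *Minimal smoothness.* Suppose the nuisance functions of $p$ covariates have Hölder exponent $\alpha$. The usual product-rate argument requires $\alpha>p/2$, whereas the information-theoretic threshold is $p/4$ (Robins et al., 2009). Higher-order influence functions (Robins et al., 2008) reach this threshold. Without smoothness of the covariate density, the estimator known to do so is that of Liu et al. (2017). It uses $U$-statistics of diverging order, and it assumes a density bounded above and below or, more generally, a well-conditioned Gram matrix. Xu et al. (2022, Appendix C) ask how to reach the threshold with DNN nuisance estimators, even for the total effect.

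(2) *Training.* The theory of $\mathsf{DeepMed}$ concerns an empirical risk minimizer (ERM), while its networks are fitted by gradient methods. In some simulations the intervals undercover where the theory predicts efficiency. Xu et al. (2022, Remark 10) conjecture that implicit regularization is responsible.

There has been partial progress on the first problem. Undersmoothing nuisance estimators fitted on separate samples attains minimal conditions for the expected conditional covariance (Newey and Robins, 2018; see also McGrath and Mukherjee, 2022, and McClean et al., 2024). For treatment effects with an unknown, rough covariate density, the available first-order constructions need strictly more smoothness, as discussed by Liu et al. (2017). More recently, Gu et al. (2026) sharpened the product-rate bound for black-box learners, and Chernozhukov and Shi (2026) added pairwise corrections to machine learning estimators.

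We address both problems by analyzing the training algorithm itself. Our contributions are the following.

* We prove that a first-order estimator built from SGD-trained ReLU networks is efficient under the minimal Hölder conditions, for every covariate distribution on $[0,1]^p$ (Theorem 6). All layers are trained from a Gaussian initialization, with no penalty. A sum of networks of different depths covers all cases. A single depth suffices when $p\ge3$ and the Hölder exponents exceed $1/2$.
* We identify the mechanism. Because SGD uses each observation once, sampling noise creates no bias, even when the network learns an inverse probability (Remark 3 and Lemma 4). Depth allows one pass to resolve nearly as many spatial cells as there are observations (Lemma 5).
* We show that the dependence on depth is sharp. With depths up to $n^\ell$, where $0\le\ell\le1/p$, the threshold is $\alpha=(p+1)/\{4(1+\ell)\}$. Below it the method can report spurious effects with probability tending to one (Theorem 9). This establishes the conjectured harm of implicit regularization for our training scheme.

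Our networks are wide enough to follow their neural tangent kernel (Jacot et al., 2018). At fixed depth, the spectral decay of this kernel does not depend on the depth (Bietti and Bach, 2021). The gain here comes from letting the depth grow with the sample size.

## 2 Definition, identification, and first-order estimation of natural effects

### 2.1 The natural direct and indirect effects

We observe $N=5n$ independent copies of $O=(X,D,M,Y)$. Here $X\in[0,1]^p$ contains the covariates, $D$ is a binary treatment, $M$ is a mediator with values in a finite set $\mathcal M$, and $Y$ is a real outcome. In potential outcome notation, let $\phi(d,d')=\mathsf E[Y(d,M(d'))]$. The effects of interest are
$$
\tau_{tot}=\phi(1,1)-\phi(0,0),\quad \tau_{\mathsf{NDE}}(d)=\phi(1,d)-\phi(0,d),\quad \tau_{\mathsf{NIE}}(d)=\phi(d,1)-\phi(d,0).
$$
Taking $\mathcal M$ to be a singleton gives the usual average treatment effect problem.

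We write $\|\cdot\|$ for the $L_2(P)$ norm of a function and $\mathbb P_n$ for the average over an evaluation sample of size $n$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$. The law $P$ may vary with $n$, provided the constants in our assumptions stay fixed.

### 2.2 First-order estimators with diffuse nuisance errors

Let $a(d|x)=P(D=d|X=x)$, $f(m|x,d)=P(M=m|X=x,D=d)$ and $\mu(x,d,m)=\mathsf E[Y|X=x,D=d,M=m]$. We assume:

i. **Identification:** consistency holds, together with $Y(d,m)\perp D|X$, $Y(d,m)\perp M|X,D$, $M(d)\perp D|X$ and $Y(d,m)\perp M(d')|X$.

ii. **Positivity:** $a(d|x)\ge c$ and $f(m|x,d)\ge c$ on $[0,1]^p$, for some $c>0$.

iii. **Moments:** $\mathsf E[Y^4|X,D,M]\le C$.

Fix $(d,d')$. Put $A=1\{D=d\}$ and $A'=1\{D=d'\}$, abbreviate $\mu(x,m)=\mu(x,d,m)$, and define
$$
\nu(x)=\sum_m\mu(x,m)f(m|x,d'),\qquad q(x)=\frac1{a(d'|x)},\qquad \omega(x,m)=\frac{f(m|x,d')}{a(d|x)f(m|x,d)}.
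$$
Then $\phi(d,d')=\mathsf E\nu(X)$. Its efficient influence function (EIF) is $\psi-\phi(d,d')$, where
$$
\psi=A\omega(Y-\mu)+A'q(\mu-\nu)+\nu \tag{1}
$$
(Tchetgen Tchetgen and Shpitser, 2012). The four nuisance functions satisfy
$$
\begin{aligned}
\mathsf E[AY-A\mu\,|\,X,M]&=0,&\qquad \mathsf E[A'\mu-A'\nu\,|\,X]&=0,\\
\mathsf E[1-A'q\,|\,X]&=0,& \mathsf E[A'q-A\omega\,|\,X,M]&=0.
\end{aligned}\tag{2}
$$

Near the minimal smoothness, products of nuisance errors cannot be made $o(n^{-1/2})$. We therefore isolate the part of each error that averages out. Let $W$ be $X$ or $(X,M)$. Call a random function $\xi$ of $W$ *diffuse* if
$$
\sup_w\mathsf E\,\xi(w)^2=o(1),\qquad \mathsf E\Big(\int h\xi\,dP\Big)^2\lesssim\frac{\|h\|^2}{n}\quad\text{for every fixed }h\in L_2(P). \tag{3}
$$
A sum of two diffuse functions is diffuse. The norm of a diffuse function may tend to zero arbitrarily slowly.

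**Proposition 1.** *Assume i–iii. Let $(\hat\mu,\hat\nu)$, $(\hat q,\hat\omega)$ and $\mathbb P_n$ be computed from three independent samples, and let $\hat\psi$ be (1) with the estimates inserted. For each $g\in\{\mu,\nu,q,\omega\}$, suppose that $\hat g-g=\xi_g+b_g$, where both terms depend only on the sample used for $\hat g$, the function $\xi_g$ is diffuse, and $\beta_g^2:=\mathsf E\|b_g\|^2\to0$. Put $Q=A'b_q(b_\mu-b_\nu)-Ab_\omega b_\mu$. Then*
$$
\mathbb P_n(\hat\psi-\psi-Q)=o_P(n^{-1/2}),\qquad \mathbb P_n(\hat\psi-\psi-Q)^2=o_P(1). \tag{4}
$$
*If also $\beta_q(\beta_\mu+\beta_\nu)+\beta_\omega\beta_\mu=o(n^{-1/2})$, then (4) holds with $Q$ deleted.*

The proof is in Appendix A. The use of separate samples for the two factors of each product follows Newey and Robins (2018).

## 3 Estimation and inference using StreamMed

### 3.1 Details on StreamMed

Map the input to the unit sphere $\mathbb S^p$ by $z(x)=(x,1)/\sqrt{1+|x|^2}$, and let $\sigma(t)=\max(t,0)$. A fully connected network with $L$ hidden layers of width $K$ is given by
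$$
x^{(0)}=z(x),\qquad x^{(l)}=\sqrt{2/K}\,\sigma(U_lx^{(l-1)})\quad(1\le l\le L),\qquad F_L(x;\Theta)=U_{L+1}x^{(L)}.
$$
The entries of $\Theta=(U_1,\dots,U_{L+1})$ are initialized as independent $\mathcal N(0,1)$ variables. For a set of depths $\mathcal L\subset\{1,\dots,n\}$ with $|\mathcal L|\lesssim\log n$, we train
$$
u(x)=\sum_{L\in\mathcal L}\frac{F_L(x;\Theta_L^+)-F_L(x;\Theta_L^-)}{\sqrt{2|\mathcal L|(L+1)}}. \tag{5}
$$
The copies $\Theta_L^+$ and $\Theta_L^-$ start at the same value, a standard way to make the initial output zero (Chizat et al., 2019). A function of $(x,m)$ is represented by one such network for each $m\in\mathcal M$.

By (2), each nuisance function minimizes the expectation of a loss
$$
\tfrac12Bu(W)^2-Zu(W), \tag{6}
$$
for an input $W$, an indicator $B$ and a label $Z$. For $\mu$ and $\nu$ this is least squares. For $q$ and $\omega$ it is the Riesz loss of Chernozhukov et al. (2021, 2022).

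To *train on a fold*, visit its $n$ observations in order. At each one, take a gradient step on (6) in all the weights, with step size $\eta=1/\log n$ and $\sigma'(t)=1\{t>0\}$. Return the average of the $n$ functions held before these steps.

**Algorithm 1** ($\mathsf{StreamMed}$ with five-fold cross-fitting).

1. Split the data into folds $I_1,\dots,I_5$ of size $n$.
2. For each $(d,d')$, train the four networks in the table below.
3. Evaluate $\hat\psi$ at the observations in $I_5$.
4. Repeat steps 2 and 3 for every cyclic shift of the folds.
5. For each effect $\tau$, form the corresponding contrast of the $\hat\psi$ at every observation. Output the mean $\hat\tau$ of these contrasts, and their sample variance divided by $N$, denoted $\hat\sigma^2$.

| Estimate | Fold | $W$ | $B$ | $Z$ |
|---|---|---|---|---|
| $\hat\mu$ | $I_1$ | $(X,M)$ | $A$ | $AY$ |
| $\hat\nu$ | $I_2$ | $X$ | $A'$ | $A'\hat\mu(X,M)$ |
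| $\hat q$ | $I_3$ | $X$ | $A'$ | $1$ |
| $\hat\omega$ | $I_4$ | $(X,M)$ | $A$ | $A'\hat q(X)$ |

To describe the infinite-width version, let $\theta_0$ be the angle between $z(x)$ and $z(x')$. Define $\theta_l\in[0,\pi]$ by $\cos\theta_{l+1}=\{\sin\theta_l+(\pi-\theta_l)\cos\theta_l\}/\pi$, and set
$$
\mathcal K_L(x,x')=\frac1{L+1}\sum_{i=0}^L\cos\theta_i\prod_{l=i}^{L-1}\Big(1-\frac{\theta_l}\pi\Big),\qquad \mathcal K=\frac1{|\mathcal L|}\sum_{L\in\mathcal L}\mathcal K_L. \tag{7}
$$
For inputs $(x,m)$, multiply the kernel by $1\{m=m'\}$. In both cases $\mathcal K(w,w)=1$. At infinite width, training becomes
$$
u_0=0,\qquad u_t=u_{t-1}+\eta\{Z_t-B_tu_{t-1}(W_t)\}\mathcal K(W_t,\cdot),\qquad \mathsf G[Z]:=\frac1n\sum_{t=0}^{n-1}u_t. \tag{8}
$$
The output $\mathsf G[Z]$ is linear in the label $Z$.

**Lemma 2.** *Assume iii. There is a constant $C_0$, depending only on $p$, with the following property. If $K\ge n^{C_0}$, then with probability tending to one all values $\hat\psi(O_i)$ in Algorithm 1 lie within $O(1/n)$ of the values obtained from (8).*

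**Remark 3** (SGD and higher-order $U$-statistics). Unrolling (8) gives
$$
u_t(w)=\sum_{j=1}^t(-1)^{j-1}\eta^j\sum_{i_1<\dots<i_j\le t}Z_{i_1}B_{i_2}\cdots B_{i_j}\,\mathcal K(W_{i_1},W_{i_2})\cdots\mathcal K(W_{i_j},w).
$$
No index is repeated. One pass of SGD therefore computes ordered $U$-statistics of every order up to $n$. They have the chain structure of the corrections in Liu et al. (2017) and of the moment estimators in Kong and Valiant (2018). A second pass would introduce repeated indices.

### 3.2 Statistical properties of StreamMed: Minimal smoothness and arbitrary covariate distributions

We first study a generic nuisance function. Let $\mathbb H$ be the reproducing kernel Hilbert space of $\mathcal K$. The label may depend on auxiliary data that are independent of the training fold.

**Lemma 4.** *Let $\mathcal K$ be any continuous positive semidefinite kernel with $\mathcal K(w,w)\le1$. Suppose that $P(B=1|W)$ is bounded away from zero and that $\eta\to0$.*

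*(a) For every $u\in\mathbb H$,*
$$
\mathsf E\|\mathsf G[Z]-u\|^2\lesssim\mathsf E\{Z-Bu(W)\}^2+\|u\|_{\mathbb H}^2/(\eta n).
$$

*(b) $\mathsf G[Z]$ is diffuse in each of two cases:*

* *$Z$ is a function of $O$ with $\mathsf E[Z|W]=0$ and $\mathsf E[Z^2|W]\lesssim1$;*
* *$Z=B'\xi(W')$, where $B'$ is an indicator, $W'$ is $X$ or $(X,M)$, and $\xi$ is a diffuse function computed from the auxiliary data.*

*(c) For every fixed $g\in L_2(P)$,*
$$
\mathsf E\|\mathsf G[Bg(W)]\|^2\lesssim\eta\|g\|^2+\eta n\big\|\mathsf E[Bg(W)\mathcal K(W,\cdot)]\big\|_{\mathbb H}^2.
$$

By (a) and (b), the non-diffuse part of the error in learning $g$ is controlled by
$$
r_g^2:=\inf_{u\in\mathbb H}\big\{\|g-u\|^2+\|u\|_{\mathbb H}^2/(\eta n)\big\}.
$$

Let $\mathcal H_p(\alpha;C)$ be the Hölder ball on $[0,1]^p$. Its members have derivatives up to order $j=\lceil\alpha\rceil-1$ bounded by $C$, and those of order $j$ are $(\alpha-j)$-Hölder with constant $C$. We assume:

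iv. **Smoothness:** as functions of $x$, $a\in\mathcal H_p(\alpha_a;C)$, $f\in\mathcal H_p(\alpha_f;C)$ and $\mu\in\mathcal H_p(\alpha_\mu;C)$, with positive exponents.

v. **Intrinsic dimension:** for some $k\in[1,p]$ and every $\lambda\ge1$, the support of $X$ can be covered by $C\lambda^k$ cubes of side $1/\lambda$.

Assumption v always holds with $k=p$. Define
$$
\gamma_L(\lambda)=\min(\lambda/L,\,L/\lambda),\qquad \gamma(\lambda)=\max_{L\in\mathcal L}\gamma_L(\lambda).
$$
Roughly, $\gamma_L(\lambda)$ is the share of the kernel $\mathcal K_L$ that acts at spatial scale $1/\lambda$.

**Lemma 5.** *Assume v and let $g\in\mathcal H_p(\alpha;C)$. For every fixed $\delta>0$, uniformly over $1\le\Lambda\le n$,*
$$
r_g^2\lesssim\Lambda^{-2\alpha}+n^{\delta-1}\max_{1\le\lambda\le\Lambda}\frac{\lambda^{k-2\alpha}}{\gamma(\lambda)}.
$$

These lemmas and Proposition 1 give our main result. Write
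$$
s=\min\{\alpha_a+\alpha_\mu,\ \alpha_f+\alpha_\mu,\ \alpha_a+\alpha_f\},\qquad \mathcal L_\ell=\{1,2,4,8,\dots\}\cap[1,n^\ell].
$$

**Theorem 6.** *Assume i–v and $K\ge n^{C_0}$. Suppose that one of the following holds:*

*(a) $\mathcal L=\mathcal L_1$ and $s>k/2$;*

*(b) $\mathcal L=\{\lceil n^{1/k}\rceil\}$, $s>k/2$, $k>2$ and $\min(\alpha_a,\alpha_f,\alpha_\mu)>1/2$;*

*(c) $\mathcal L=\mathcal L_\ell$ for some $\ell\in[0,1/k]$ and $s>(k+1)/\{2(1+\ell)\}$. When $\ell=0$, any single fixed depth may be used instead.*

*Then for each $\tau\in\{\tau_{tot},\tau_{\mathsf{NDE}}(d),\tau_{\mathsf{NIE}}(d)\}$, with efficient influence function $\mathsf{EIF}_\tau$,*
$$
\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_{i=1}^N\mathsf{EIF}_\tau(O_i)+o_P(1),\qquad N\hat\sigma^2=\mathsf E[\mathsf{EIF}_\tau^2]+o_P(1).
$$
*In particular, $(\hat\tau-\tau)/\hat\sigma\to\mathcal N(0,1)$ in law whenever $\mathsf E[\mathsf{EIF}_\tau^2]$ is bounded away from zero.*

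In part (a), the algorithm uses neither $k$ nor the Hölder exponents. With a common exponent $\alpha$ and $k=p$, the condition is $\alpha>p/4$, compared with $\alpha>p/2$ in Theorem 6 of Xu et al. (2022). For the total effect without a mediator, it is $\alpha_a+\alpha_\mu>k/2$. Lemma 4 is proved in Appendix B, Lemma 5 and Theorem 6 in Appendix C, and Lemma 2 in Appendix E.

**Remark 7** (Minimality). Robins et al. (2009, Theorem 3.1) study the mean of a binary response that is missing at random given $k$ covariates. If the Hölder exponents of the regression and of the observation probability sum to $s<k/2$, the minimax error is at least of order $n^{-2s/(2s+k)}\gg n^{-1/2}$.

For integer $k$, small $c$ and large $C$, their problem embeds in ours. Place $X$ on a $k$-dimensional face of the cube. The pair $(\alpha_a,\alpha_\mu)$ is then the total effect problem. For $(\alpha_a,\alpha_f)$, take $Y=M$, so that the NIE is the total effect of $D$ on $M$. For $(\alpha_f,\alpha_\mu)$, let $D$ be a fair coin. When $D=1$, let $M$ be the observation indicator and let $Y$ be $M$ times the response. When $D=0$, let $M$ be a fair coin and $Y=0$. Then $\tau_{\mathsf{NDE}}(0)$ is half the mean response. Hence no estimator can improve on the condition $s>k/2$, except possibly at equality.

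**Remark 8** (Irrelevant covariates and continuous mediators). Suppose that the nuisance functions depend only on an unknown set of $k$ coordinates. Replace (5) by the normalized sum of $2^p-1$ such networks, one for each nonempty set of input coordinates. The kernel becomes the average of their kernels, which multiplies squared $\mathbb H$-norms by at most $2^p$. Applying Lemma 5 to the relevant coordinates shows that Theorem 6(a) holds with this $k$.

Proposition 1 and Lemma 4 also allow a bounded continuous mediator, provided $P(D=d|X,M)\ge c$. Feed $(X,M)$ to the networks for $\mu$ and $\omega$, and let its support have dimension $k'$. With $\mathcal L=\mathcal L_1$, the same proof gives efficiency if the Hölder exponents of $\mu,\nu,q,\omega$ satisfy $\alpha_\mu+\alpha_\omega>k'/2$, $\alpha_\nu+\alpha_q>k/2$ and $\alpha_\mu/k'+\alpha_q/k>1/2$. We do not claim that these conditions are minimal.

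## 4 A synthetic example: Implicit regularization can invalidate inference

We now show that the threshold in Theorem 6(c) is exact. Let $X$ be uniform on $[0,1]^p$, and let $D,M,Y$ be binary with
$$
a(1|x)=f(1|x,d)=\tfrac12+h(x),\qquad \mu(x,d,m)=\tfrac14+\tfrac m2+h(x), \tag{9}
$$
where
$$
h(x)=\varepsilon\chi(x_1)\sin(2\pi\Lambda x_1),\qquad \varepsilon=c_0\Lambda^{-\alpha}.
$$
Here $\chi$ is a fixed nonzero smooth function compactly supported in $(0,1)$, and $c_0$ is a small constant. All three nuisance functions lie in a fixed Hölder ball of exponent $\alpha$ and depend on one covariate. Treatment affects neither $M$ nor $Y$, so all effects are zero.

**Theorem 9.** *Let $K\ge n^{C_0}$ and $\max\mathcal L\lesssim n^\ell$, where $0\le\ell\le1/p$. Suppose that $\alpha<(p+1)/\{4(1+\ell)\}$. Choose $\Lambda=n^\beta$ with $(1+\ell)/(p+1)<\beta<1/(4\alpha)$. Under (9),*
$$
\frac{\big(\hat\tau_{tot},\ \hat\tau_{\mathsf{NDE}}(d),\ \hat\tau_{\mathsf{NIE}}(d)\big)}{\|h\|^2}\ \xrightarrow{P}\ (6,4,2),\qquad \|h\|^2\asymp n^{-2\alpha\beta}\gg n^{-1/2}.
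$$
*Moreover, $\hat\tau/\hat\sigma\to+\infty$ in probability for each effect. Every fixed-level Wald interval therefore has coverage tending to zero.*

The proof, in Appendix D, shows that SGD learns the constants in (9) but not $h$. The unlearned function then acts as an unmeasured confounder.

For single-index functions, the ERM rate condition of Xu et al. (2022) is only $\alpha>1/2$. Thus at any fixed depth, for $p\ge2$ and $1/2<\alpha<(p+1)/4$, that condition holds while inference after one pass of SGD fails.

## 5 Conclusion and Discussion

A first-order estimator based on SGD-trained ReLU networks attains the semiparametric efficiency bound under minimal Hölder conditions, for arbitrary bounded covariates. Reading each observation once keeps the sampling error diffuse. The depth determines how much structure is learned in that one pass, and hence whether the remaining bias is negligible.

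The scope of these results has three limits. First, the required width is a large polynomial, and we make no claim about finite-sample performance. The infinite-width recursion (8) can be run directly in $O(n^3)$ arithmetic operations. Second, we use quadratic losses and a single pass. Theorem 9 therefore does not describe the multi-epoch training used in the simulations of Xu et al. (2022). Third, networks in this regime do not learn an unknown linear index. It remains open whether a feature-learning algorithm can adapt to such an index while keeping its sampling error diffuse.

# Appendix

## A The remainder of first-order estimators

**Proof of Proposition 1.** Write $\Delta_g=\hat g-g$. Then $\mathsf E\|\Delta_g\|^2\to0$, and
$$
\begin{aligned}
\hat\psi-\psi={}&\Delta_\omega A(Y-\mu)+\Delta_qA'(\mu-\nu)+\Delta_\nu(1-A'q)+\Delta_\mu(A'q-A\omega)\\
&+A'\Delta_q(\Delta_\mu-\Delta_\nu)-A\Delta_\omega\Delta_\mu .
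\end{aligned}
$$
By (2), each term on the first line has mean zero given the training data. Each also has second moment $o(1)$. Its empirical mean is therefore $o_P(n^{-1/2})$, and its empirical second moment is $o_P(1)$.

On the second line, use $\Delta_g\Delta_{g'}-b_gb_{g'}=\xi_g\Delta_{g'}+b_g\xi_{g'}$. After subtracting $Q$, we are left with terms $B\xi V$, where $B$ is an indicator, $\xi$ is diffuse, $V$ is independent of $\xi$, and $\mathsf E\|V\|^2\to0$. By the first part of (3),
$$
\mathsf E\|B\xi V\|^2\le\sup_w\mathsf E\xi(w)^2\cdot\mathsf E\|V\|^2=o(1).
$$
Conditionally on $V$, apply the second part of (3) to the projection of $BV$ on the input of $\xi$. This gives
$$
\mathsf E(\mathbb P_nB\xi V)^2\le\mathsf E\Big(\int B\xi V\,dP\Big)^2+\frac{\mathsf E\|B\xi V\|^2}n\lesssim\frac{\mathsf E\|V\|^2}n=o(1/n),
$$
and (4) follows.

Under the last assumption, Cauchy–Schwarz gives $\mathbb P_n|Q|=o_P(n^{-1/2})$. Consequently $\mathbb P_nQ^2\le n(\mathbb P_n|Q|)^2=o_P(1)$. ∎

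## B One pass of SGD produces diffuse errors

Part (a) of Lemma 4 is the classical potential argument for online least squares (Cesa-Bianchi et al., 1996). The operator recursion below is standard for kernel SGD (Dieuleveut and Bach, 2016). The point of part (b) is that both bounds in (3) hold with no condition on the law of $W$.

**Proof of Lemma 4.** Put $\langle g,h\rangle_B=\mathsf E[Bg(W)h(W)]$. The norm $\|\cdot\|_B$ is equivalent to $\|\cdot\|$. Let $\mathcal K_w=\mathcal K(w,\cdot)$ and $Tg=\mathsf E[Bg(W)\mathcal K_W]$. Then
$$
\langle Tg,u\rangle_{\mathbb H}=\langle g,u\rangle_B,\qquad \|Tg\|_{\mathbb H}\le\|g\|_B.
$$
For both inner products, $T$ is self-adjoint and $0\le T\le I$.

For $\eta\le1$ we have $\|(I-\eta T)u\|_{\mathbb H}^2\le\|u\|_{\mathbb H}^2-\eta\|u\|_B^2$. Telescoping from $u=\mathcal K_w$ gives
$$
\eta\sum_{j\ge0}\|(I-\eta T)^j\mathcal K_w\|_B^2\le1\qquad\text{for every }w. \tag{10}
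$$
Write $R_t=Z_t-B_tu_{t-1}(W_t)$ and $S_t=I-(I-\eta T)^t$. Note that $0\le S_t\le I$ and $S_t\le\eta tT$.

*(a)* Let $e_t=u_t-u$ and $\zeta=Z-Bu(W)$, so that $R_t=\zeta_t-B_te_{t-1}(W_t)$. From (8),
$$
\|e_t\|_{\mathbb H}^2\le\|e_{t-1}\|_{\mathbb H}^2+2\eta R_te_{t-1}(W_t)+\eta^2R_t^2. \tag{11}
$$
Observation $t$ is independent of $e_{t-1}$. Young's inequality and the equivalence of norms give
$$
2\mathsf E[R_te_{t-1}(W_t)]\le C\mathsf E\zeta^2-\mathsf E\|e_{t-1}\|_B^2,\qquad \mathsf ER_t^2\le2\mathsf E\zeta^2+2\mathsf E\|e_{t-1}\|_B^2.
$$
For $\eta\le1/4$, summing (11) yields
$$
\frac1n\sum_{t<n}\mathsf E\|e_t\|_B^2\lesssim\mathsf E\zeta^2+\frac{\|u\|_{\mathbb H}^2}{\eta n}.
$$
Jensen's inequality proves (a).

*(b)* Let $g=\mathsf E[Z|W,\text{auxiliary data}]/P(B=1|W)$. In the first case $g=0$. In the second, $\langle h,g\rangle_B=\int\tilde h\xi\,dP$ with $\tilde h=\mathsf E[B'h(W)|W']$. In both cases, therefore,
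$$
\mathsf E[Z^2|W]\lesssim1,\qquad \mathsf E\langle h,g\rangle_B^2\lesssim\|h\|^2/n\quad\text{for every fixed }h. \tag{12}
$$
Given the past and the auxiliary data, $R_i\mathcal K_{W_i}$ has mean $T(g-u_{i-1})$. Let $\Xi_i$ be $R_i\mathcal K_{W_i}$ minus this mean. The $\Xi_i$ are martingale differences, and
$$
u_t=S_tg+\eta\sum_{i\le t}(I-\eta T)^{t-i}\,\Xi_i. \tag{13}
$$

We first bound point evaluations. We have
$$
(S_tg)(w)=\Big\langle g,\ \eta\sum_{j<t}(I-\eta T)^j\mathcal K_w\Big\rangle_B.
$$
By (10) and Cauchy–Schwarz, the second argument has squared norm at most $\eta t$. Thus (12) gives $\mathsf E(S_tg)(w)^2\lesssim\eta$.

Let $v=\max_{t\le n}\sup_w\mathsf Eu_t(w)^2$, which is finite. By independence and (12), every fixed $h$ satisfies
$$
\mathsf E[R_i^2h(W_i)^2]\lesssim(1+v)\|h\|_B^2. \tag{14}
$$
At the point $w$, the $i$th summand in (13) is the centered version of $\eta R_i\{(I-\eta T)^{t-i}\mathcal K_w\}(W_i)$. By (10) and (14), their sum has second moment $O(\eta(1+v))$. Hence $v\lesssim\eta(1+v)$, and $v\lesssim\eta$ because $\eta\to0$. Averaging over $t$ proves the first part of (3).

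Next, average (13) over $t<n$ and take the inner product with $h$. Since $\eta\sum_{j<t}T(I-\eta T)^j=S_t$,
$$
\langle h,\mathsf G[Z]\rangle_B=\frac1n\sum_{t<n}\langle S_th,g\rangle_B+\frac1n\sum_{i<n}\langle S_{n-i}h,\Xi_i\rangle_{\mathbb H}.
$$
The first term has second moment $O(\|h\|^2/n)$ by (12). The summands in the second term are martingale differences, namely the centered versions of $R_i(S_{n-i}h)(W_i)$. By (14), this term also has second moment $O(\|h\|^2/n)$. Replacing $h$ by $h/P(B=1|W)$ proves the second part of (3).

*(c)* Use (11) with $u=0$ and $Z=Bg(W)$. Here $\mathsf E[R_tu_{t-1}(W_t)]=\langle g,\mathsf Eu_{t-1}\rangle_B-\mathsf E\|u_{t-1}\|_B^2$. Summing gives
$$
\frac{1-\eta}n\sum_{t<n}\mathsf E\|u_t\|_B^2\le\eta\|g\|_B^2+\frac1n\sum_{t<n}\langle g,\mathsf Eu_t\rangle_B.
$$
Finally, $\mathsf Eu_t=S_tg$ and $\langle g,S_tg\rangle_B\le\eta n\langle g,Tg\rangle_B=\eta n\|Tg\|_{\mathbb H}^2$. ∎

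## C Deep tangent kernels, Hölder functions and semiparametric efficiency

We need bounds on (7) that are uniform in the depth. We treat the kernel as a probability generating function, as Liang and Tran-Bach (2022) do for compositional kernels. The decay $\theta_l=O(1/l)$ used below appears in Hayou et al. (2019).

**Lemma 10.** *For each $L\ge1$ there is a random integer $J\ge0$ such that $\mathcal K_L(x,x')=\mathsf E\{z(x)\cdot z(x')\}^J$. Uniformly in $L$ and $\lambda\ge1$:*

*(a) $\Pr(J=0)\gtrsim1$;*

*(b) $\Pr(\lambda^2\le J<2\lambda^2)\lesssim\gamma_L(\lambda)\log(2L)$;*

*(c) for fixed $\delta>0$, large $n$ and $L\le n$, $\Pr(n^{-\delta}\le J/\lambda^2\le n^\delta)\gtrsim\gamma_L(\lambda)$.*

**Proof.** Write $\cos\theta_{l+1}=\kappa(\cos\theta_l)$. Then $\kappa(0)=1/\pi$, $\kappa'(t)=\frac12+\frac1\pi\arcsin t$, and $1-\theta_l/\pi=\kappa'(\cos\theta_l)$. Both $\kappa$ and $\kappa'$ have nonnegative Taylor coefficients summing to one. Compositions, products and averages preserve this property, so $J$ exists.

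Let $\Phi$ be the map $\theta_l\mapsto\theta_{l+1}$. Then
$$
\cos\Phi(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi.
$$
On $[0,\pi/2]$, the map $\Phi$ is smooth, $\Phi'>0$, and $\Phi(\theta)<\theta$ for $\theta>0$. Also $\Phi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. It follows that
$$
\frac1{\Phi(\theta)}-\frac1\theta\asymp1,\qquad \Phi'(\theta)=\Big(\frac{\Phi(\theta)}\theta\Big)^2e^{O(\theta^2)}.
$$
Start from $\theta_0=\theta$. The first relation gives $\theta_l\asymp\theta/(1+l\theta)\lesssim1/(l+1)$. Hence $\sum_l\theta_l^2\lesssim1$, and the second relation gives
$$
\dot\theta_l:=d\theta_l/d\theta\asymp(1+l\theta)^{-2}.
$$

The products $\Pi_i=\prod_{l=i}^{L-1}(1-\theta_l/\pi)$ are at most one. They are bounded below for $i\ge\lfloor L/2\rfloor$. Taking $\theta=\pi/2$ in (7), and using $\cos\theta_i\ge1/\pi$ for $i\ge1$, proves (a).

Now let $\theta=1/\lambda\le1$. Differentiating (7) gives
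$$
-\frac{d}{d\theta}\mathsf E\cos^J\theta=\frac1{L+1}\sum_{i=0}^L\Pi_i\Big\{\dot\theta_i\sin\theta_i+\cos\theta_i\sum_{l=i}^{L-1}\frac{\dot\theta_l}{\pi-\theta_l}\Big\}.
$$
All terms are nonnegative. Those with $i\ge\lfloor L/2\rfloor$ contribute at least a constant times $L/(1+L\theta)^2$. The whole expression is at most a constant times
$$
\frac1L\sum_{l=0}^L\frac{l+1}{(1+l\theta)^2}\lesssim\min\Big\{L,\frac{\log(2L)}{L\theta^2}\Big\}.
$$
Multiplying by $\theta$ and using $\tan\theta\asymp\theta$, we obtain
$$
\gamma_L(\lambda)\lesssim\mathsf E\big[J\lambda^{-2}\cos^J(1/\lambda)\big]\lesssim\gamma_L(\lambda)\log(2L). \tag{15}
$$
For $\theta\le1$ we have $e^{-\theta^2}\le\cos\theta\le e^{-\theta^2/2}$. The integrand in (15) is thus bounded below when $\lambda^2\le J<2\lambda^2$. This proves (b).

By (b), a dyadic block $t\lambda^2\le J<2t\lambda^2$ contributes at most a constant times
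$$
te^{-t/2}\max(t^{1/2},t^{-1/2})\,\gamma_L(\lambda)\log(2L)
$$
to (15). Summing over blocks shows that the values $J/\lambda^2\notin[n^{-\delta},n^\delta]$ contribute $o(\gamma_L(\lambda))$. The integrand is at most one, so the lower bound in (15) gives (c). ∎

**Proof of Lemma 5.** *Step 1: Separate the scales.* Extend $g$ to a bounded Hölder function on $\mathbb R^p$. Its Littlewood–Paley decomposition is $g=\sum_\lambda g_\lambda$, over $\lambda=1,2,4,\dots$, where the derivatives of $g_\lambda$ of each order $i\ge0$ are $O(\lambda^{i-\alpha})$. Dropping the terms with $\lambda>\Lambda$ costs $O(\Lambda^{-\alpha})$ uniformly.

We localize to the support of $X$, as Hamm and Steinwart (2021) do for Gaussian kernels. Let $\chi_\lambda$ be a smooth cutoff that equals one on the support and vanishes outside its $1/\lambda$-neighborhood. Choose it with derivatives of order $i$ of size $O(\lambda^i)$. By Assumption v, this neighborhood has volume $O(\lambda^{k-p})$.

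Transport $\chi_\lambda g_\lambda$ to the upper hemisphere by the map $z$. It vanishes on a fixed neighborhood of the equator, so it has both an even and an odd smooth extension $G$ to $\mathbb S^p$. Either extension has derivatives of order $i$ of size $O(\lambda^{i-\alpha})$, and
$$
\int_{\mathbb S^p}G^2\lesssim\lambda^{k-p-2\alpha}.
$$

*Step 2: Approximate with one power kernel.* Let $j\in[\lambda^2n^\delta,\lambda^2n^{3\delta}]$ be an integer, and take the extension $G$ of parity $(-1)^j$. Define
$$
\mathsf M_j\Psi(z)=c_j\int_{\mathbb S^p}(z\cdot z')_+^j\Psi(z')\,dz',
$$
where $c_j\asymp j^{p/2}$ makes $\mathsf M_j1=1$. This operator contracts $L_2(\mathbb S^p)$ and preserves parity. It averages over points at mean distance $O(j^{-1/2})$, so $\|(I-\mathsf M_j)\Psi\|_\infty\lesssim j^{-1/2}\|\nabla\Psi\|_\infty$. It also commutes with the vector fields that generate rotations, and these span every tangent space. Iteration gives
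$$
\|(I-\mathsf M_j)^{i_0}G\|_\infty\lesssim(\lambda/\sqrt j)^{i_0}\le1/n,\qquad i_0=\lceil2/\delta\rceil.
$$
Put $\Psi=\sum_{i<i_0}(I-\mathsf M_j)^iG$ and $u^{(j)}=\mathsf M_j\Psi$. Then $\|u^{(j)}-G\|_\infty\lesssim1/n$.

By parity, $u^{(j)}(z)=\frac{c_j}2\int(z\cdot z')^j\Psi(z')\,dz'$. Its squared norm in the Hilbert space of the kernel $(z\cdot z')^j$ is therefore
$$
\frac{c_j}2\int\Psi\,\mathsf M_j\Psi\lesssim j^{p/2}\int G^2\lesssim n^{3p\delta/2}\lambda^{k-2\alpha}.
$$

*Step 3: Mix the powers.* Write $\mathcal K=\sum_jp_j(z\cdot z')^j$. Let $p_*$ be the sum of the $p_j$ over the range in Step 2. Lemma 10(c), applied at $\lambda n^\delta$, gives $p_*\gtrsim n^{-\delta}\gamma(\lambda)/|\mathcal L|$.

Let $u_\lambda=\sum_j(p_j/p_*)u^{(j)}$, with the sum over the same range. This function is within $O(1/n)$ of $g_\lambda$ on the support of $X$. The norm formula for a sum of kernels gives
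$$
\|u_\lambda\|_{\mathbb H}^2\lesssim\sum_j\frac{p_j}{p_*^2}\,n^{3p\delta/2}\lambda^{k-2\alpha}=\frac{n^{3p\delta/2}\lambda^{k-2\alpha}}{p_*}.
$$
Use $u=\sum_{\lambda\le\Lambda}u_\lambda$ in the definition of $r_g$. The number of summands, $|\mathcal L|$ and $1/\eta$ are all $O(\log n)$. Since $\delta$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 6.** By Lemma 2, we may work with (8). Fix one ordering of the folds. Below, $\mathsf G$ refers to the fold, input and indicator of the function being estimated. Linearity gives $\hat g-g=\xi_g+b_g$ with
$$
\begin{aligned}
\xi_\mu&=\mathsf G[AY-A\mu],& b_\mu&=\mathsf G[A\mu]-\mu,\\
\xi_\nu&=\mathsf G[A'\mu-A'\nu]+\mathsf G[A'\xi_\mu],& b_\nu&=\mathsf G[A'\nu]-\nu+\mathsf G[A'b_\mu],\\
\xi_q&=\mathsf G[1-A'q],& b_q&=\mathsf G[A'q]-q,\\
\xi_\omega&=\mathsf G[A'q-A\omega]+\mathsf G[A'\xi_q],\quad& b_\omega&=\mathsf G[A\omega]-\omega+\mathsf G[A'b_q].
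\end{aligned}
$$
Assumption ii gives $P(B=1|W)\ge c^2$ in each row. By (2) and Lemma 4(b), every $\xi_g$ is diffuse. Apply Lemma 4(a), taking $u=0$ for the labels $A'b_\mu$ and $A'b_q$. This gives
$$
\beta_\mu\lesssim r_\mu,\qquad\beta_\nu\lesssim r_\nu+r_\mu,\qquad\beta_q\lesssim r_q,\qquad\beta_\omega\lesssim r_\omega+r_q.
$$
To apply Proposition 1, it remains to show that all $r_g\to0$ and
$$
r_\mu r_\omega+r_\mu r_q+r_\nu r_q=o(n^{-1/2}). \tag{16}
$$

By ii and iv, the functions $\mu,\nu,q,\omega$ have Hölder exponents $\alpha_\mu$, $\min(\alpha_f,\alpha_\mu)$, $\alpha_a$ and $\min(\alpha_a,\alpha_f)$, respectively. In each product in (16), the two exponents sum to at least $s$. We apply Lemma 5, separately for each $m$ where needed.

In case (a), take $\Lambda=n^{1/k}$ and $L=n$. In case (c), take $\Lambda=n^{(1+\ell)/(k+1)}$ and $L=n^\ell$. In both cases $1/\gamma(\lambda)\asymp\max(1,\lambda/L)$ and $\Lambda^k/\gamma(\Lambda)\asymp n$. The logarithm of $\lambda^{k-2\alpha}\max(1,\lambda/L)$ is convex in $\log\lambda$, so its maximum is at an endpoint. For every $\delta>0$, a function of exponent $\alpha$ thus satisfies
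$$
r_g\lesssim n^\delta(\Lambda^{-\alpha}+n^{-1/2}).
$$
The hypothesis on $s$ says that $\Lambda^{-s}\le n^{-1/2-\delta'}$ for some $\delta'>0$. All Hölder exponents are positive, so (16) follows for small $\delta$.

In case (b), take $\Lambda=n^{1/k}$. Then $\gamma(\lambda)\asymp\lambda/\Lambda$ for $\lambda\le\Lambda$, and
$$
r_g\lesssim n^{\delta-\bar\alpha/k},\qquad\bar\alpha=\min\{\alpha,(k-1)/2\}.
$$
In each product, the two truncated exponents sum to more than $k/2$. This follows from $s>k/2$ if neither is truncated, from $\alpha>1/2$ if one is, and from $k>2$ if both are. Again (16) holds. In all three cases the bounds also give $r_g\to0$.

Apply Proposition 1 to each of the five evaluation folds and take contrasts. This gives the linear expansion and the consistency of the variance estimator. The EIFs have bounded fourth moments, so Lyapunov's theorem gives the normal limit. ∎

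## D The bias caused by implicit regularization

**Proof of Theorem 9.** By Lemma 2, we again work with (8). Note that $\|h\|^2\asymp\varepsilon^2\gg n^{-1/2}$.

*Step 1: The kernel barely responds to $h$.* We claim that
$$
\iint h(x)h(x')\mathcal K(x,x')\,dx\,dx'=o(\varepsilon^2/n). \tag{17}
$$
On the cube, $z(x)\cdot z(x')=e^{-V(x,x')}$, where $V$ is smooth, $V\asymp|x-x'|^2$ and $|\nabla V|\lesssim\sqrt V$. Let $E_j=\iint h(x)h(x')e^{-jV}dx\,dx'$. Direct integration gives $|E_j|\lesssim\varepsilon^2j^{-p/2}$ for $j\ge1$.

The derivatives of $e^{-jV}$ of order $i$ are $O((1+j)^{i/2})$. Integrating by parts $i$ times in $x_1$ therefore gives
$$
|E_j|\lesssim\varepsilon^2(\sqrt{1+j}/\Lambda)^i
$$
for every fixed $i$. Use this bound for $j\le(\Lambda n^{-\delta})^2$ and the first bound for larger $j$. By Lemma 10(b), $\Pr(J\ge\lambda^2)\lesssim L\log(2L)/\lambda$. The left side of (17) is thus at most a constant times
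$$
\varepsilon^2\big\{n^{-i\delta}+n^\ell(\Lambda n^{-\delta})^{-p-1}\log n\big\}.
$$
Since $\beta(p+1)>1+\ell$, choosing $\delta$ small and then $i$ large proves (17).

*Step 2: SGD learns only the constants.* The nuisance functions at $h=0$ are $\mu^0=1/4+m/2$, $\nu^0=1/2$ and $q^0=\omega^0=2$. We claim that
$$
\hat g=g^0+\xi_g+e_g,\qquad \xi_g\text{ diffuse},\qquad\mathsf E\|e_g\|^2=o(\varepsilon^2). \tag{18}
$$
First consider the four labels $AY$, $A'\mu^0$, $1$ and $A'q^0$. In each case, $\mathsf E[(Z-Bg^0)1\{M=m\}|X]$ is a fixed polynomial in $h(X)$ that vanishes at zero. It therefore equals $c_mh(X)+O(\varepsilon^2)$ for a constant $c_m$. Here and below, the event $M=m$ is omitted when $W=X$. We can thus write
$$
Z=Z_0+Bg^0+Bg_1+Bg_2,\qquad g_1=\frac{c_mh}{P(B=1,M=m|X)},
$$
where $\|g_2\|_\infty\lesssim\varepsilon^2$, and $Z_0$ is bounded with $\mathsf E[Z_0|W]=0$. We treat the four terms in turn.

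* $\mathsf G[Z_0]$ is diffuse by Lemma 4(b).
* Lemma 10(a) gives $\|g^0\|_{\mathbb H}\lesssim1$. By Lemma 4(a), $\mathsf E\|\mathsf G[Bg^0]-g^0\|^2\lesssim1/(\eta n)=o(\varepsilon^2)$.
* The quantity $\|Tg_1\|_{\mathbb H}^2$ equals $\sum_mc_m^2$ times the integral in (17). By Lemma 4(c), $\mathsf E\|\mathsf G[Bg_1]\|^2=o(\varepsilon^2)$.
* By Lemma 4(a) with $u=0$, $\mathsf E\|\mathsf G[Bg_2]\|^2\lesssim\varepsilon^4$.

This proves (18) for $\hat\mu$ and $\hat q$. The labels for $\hat\nu$ and $\hat\omega$ contain the additional terms $A'\xi$ and $A'e$ from these first-stage fits. By Lemma 4(b) and 4(a), they contribute a diffuse function and a function of mean square $o(\varepsilon^2)$, respectively. Hence (18) holds for all four estimates.

*Step 3: Compute the bias.* Apply (4) with $b_g=g^0-g+e_g$. Let $Q^0$ be the value of $Q$ when every $e_g$ is set to zero. Since $\|g^0-g\|_\infty\lesssim\varepsilon$,
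$$
\mathbb P_n|Q-Q^0|=o_P(\varepsilon^2),\qquad \mathbb P_nQ^0=\mathsf EQ^0+O_P(\varepsilon^2/\sqrt n).
$$
The linear terms in Appendix A are centered. Therefore $\mathsf EQ^0=\mathsf E\psi^0-\phi(d,d')$, where
$$
\psi^0=2A(Y-\mu^0)+2A'(\mu^0-\tfrac12)+\tfrac12.
$$
Put $\varsigma_d=2d-1$. Under (9), $\nu=\frac12+\frac32h$ and
$$
\mathsf E[\psi^0|X]=(1+2\varsigma_dh)h+(1+2\varsigma_{d'}h)\frac h2+\frac12=\nu+(2\varsigma_d+\varsigma_{d'})h^2.
$$
Since $\mathbb P_n\psi-\phi(d,d')=O_P(n^{-1/2})=o_P(\varepsilon^2)$, each fold satisfies
$$
\mathbb P_n\hat\psi-\phi(d,d')=(2\varsigma_d+\varsigma_{d'})\|h\|^2+o_P(\varepsilon^2).
$$
Taking contrasts gives the limits $6$, $4$ and $2$.

Finally, $Q^0$ is bounded and $\mathbb P_n(Q-Q^0)^2\le n(\mathbb P_n|Q-Q^0|)^2=o_P(n\varepsilon^4)$. Together with (4), this yields $\hat\sigma^2=O_P(1/n)+o_P(\varepsilon^4)=o_P(\varepsilon^4)$. Hence $\hat\tau/\hat\sigma\to+\infty$ in probability. ∎

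## E Networks of polynomial width

We use Theorem 3.1 of Arora et al. (2019), which concerns the network $F_L$ above. It states the following. If $K$ exceeds a fixed polynomial in $L$, $1/\epsilon$ and $\log(1/\delta)$, then for each pair $x,x'$, with probability at least $1-\delta$ at initialization,
$$
\big|\langle\nabla_\Theta F_L(x),\nabla_\Theta F_L(x')\rangle/(L+1)-\mathcal K_L(x,x')\big|\le\epsilon. \tag{19}
$$
We also need the gradient to be stable near initialization. The next lemma follows the method of Allen-Zhu et al. (2019). We include a proof because we also train the first and last layers. In this appendix, $|\cdot|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

**Lemma 11.** *There is $c_1>0$ such that the following holds for large $K$ and $1\le L,\rho\le K^{c_1}$. For each $x$, with probability at least $1-1/K$ over the initialization $\Theta$,*
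$$
\sup_{|\Theta'-\Theta|\le\rho}|\nabla F_L(x;\Theta')-\nabla F_L(x;\Theta)|\le K^{-1/10}.
$$

**Proof.** Write $\prec$ for an inequality up to a fixed power of $2L\rho\log K$. Let $y^{(l)}=U_lx^{(l-1)}$, $D_l=\operatorname{diag}(1\{y^{(l)}>0\})$ and $\bar U_l=\sqrt{2/K}\,U_l$. For $1\le j<l\le L+1$, put
$$
H_{lj}=\bar U_lD_{l-1}\bar U_{l-1}\cdots D_{j+1}\bar U_{j+1}.
$$

*Initialization.* With probability at least $1-1/K$, the following hold:

1. Every $|x^{(l)}|$ lies in $[1/2,2]$, and each $y^{(l)}$ has $O(K^{2/3})$ entries in $[-K^{-1/3},K^{-1/3}]$.
2. For $l\le L$, $|H_{lj}|\prec1$. Every submatrix of $H_{lj}$ with at most $K^{3/4}$ rows and columns has norm $\prec K^{-1/8}$.
3. Every entry of the row $H_{L+1,j}$ has magnitude $\prec K^{-1/2}$.

To see this, reveal the layers in order. Given the earlier layers, write any vector $e$ as $tx^{(i-1)}+e^\perp$ with $e^\perp\perp x^{(i-1)}$. Then
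$$
D_i\bar U_ie=tx^{(i)}+D_i\bar U_ie^\perp,
$$
and $U_ie^\perp$ is Gaussian and independent of $y^{(i)}$. Gaussian, binomial and chi-square concentration give $|D_i\bar U_ie|/|e|\in[1-1/(2L),1+1/(2L)]$, except with probability $Ce^{-cK/L^2}$. Taking $e=x^{(i-1)}$, and using a binomial tail bound for the small entries, proves item 1.

For fixed unit vectors $e,e'$, iterate the same bound through layer $l-1$ and then apply the independent Gaussian matrix $\bar U_l$. This gives $|H_{lj}e|\lesssim1$, except with probability $CLe^{-cK/L^2}$. It also gives $|e'^\top H_{lj}e|\lesssim\sqrt{t/K}$, except with additional probability $2e^{-t}$.

Split the columns into $O(L^2)$ blocks, each of size a small constant times $K/L^2$. A $1/4$-net on each block gives $|H_{lj}|\lesssim L$. For the submatrices, take nets of the $K^{3/4}$-sparse unit vectors and $t=CK^{3/4}\log K$. This proves item 2. Item 3 follows from item 2 because $U_{L+1}$ is an independent Gaussian row.

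*Perturbed products.* Replace each $D_i$ by $D_i+E_i$, where $E_i$ is diagonal with at most $K^{3/4}$ nonzero entries, all in $[-1,1]$. Expand $H_{lj}$ in the $E_i$. There are at most $L^r$ terms containing $r$ of these matrices. Between two consecutive ones, only a submatrix of norm $\prec K^{-1/8}$ acts. For small $c_1$, the series is therefore dominated by a geometric series, and the perturbed product has norm $\prec1$.

When $l=L+1$, every new term begins with a factor $H_{L+1,i}E_i$. By item 3, this factor has norm $\prec K^{-1/8}$.

Next replace each $U_i$ by $U_i'$. Since $|\bar U_i'-\bar U_i|\prec K^{-1/2}$, a second geometric expansion shows that the resulting products $\tilde H$ satisfy
$$
|\tilde H_{lj}|\prec1,\qquad|\tilde H_{L+1,j}-H_{L+1,j}|\prec K^{-1/8}. \tag{20}
$$

*Sign changes.* Let $\Delta$ denote the change from $\Theta$ to $\Theta'$. We have $\Delta\sigma(y^{(j)})=\tilde D_j\Delta y^{(j)}$, where $\tilde D_j$ is diagonal with entries in $[0,1]$. It differs from $D_j$ only where an activation changes. Hence
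$$
\Delta y^{(l)}=(\Delta U_l)x^{(l-1)}+\sum_{j<l}\tilde H_{lj}\tilde D_j(\Delta U_j)x^{(j-1)}.
$$
Suppose that at most $K^{3/4}$ activations change in each layer before $l$. Then (20) gives $|\Delta y^{(l)}|\prec1$. By item 1, the number of changes in layer $l$ is $\prec K^{2/3}$, which is at most $K^{3/4}$ for small $c_1$. By induction this holds in every layer, and $|\Delta x^{(l)}|\prec K^{-1/2}$.

The gradient with respect to $U_j$ is the outer product of $H_{L+1,j}D_j$ and $x^{(j-1)}$ for $j\le L$. For $j=L+1$ it is $x^{(L)}$. By (20) and item 3, the full gradient changes by $\prec K^{-1/8}$. Taking $c_1$ small completes the proof. ∎

**Proof of Lemma 2.** Set $\epsilon=n^{-10}$ and $\rho=n^5$. For large $C_0$, combine (19), Lemma 11 and a union bound. With probability tending to one, $\max_i|Y_i|\le n$, and every network in Algorithm 1 satisfies
$$
\langle\nabla u(w;\Theta'),\nabla u(w';\Theta'')\rangle=\mathcal K(w,w')+O(\epsilon) \tag{21}
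$$
for all sample inputs $w,w'$ and all $\Theta',\Theta''$ within distance $\rho$ of initialization. We work on this event.

The map $u\mapsto u-\eta Bu(W)\mathcal K_W$ is a contraction on $\mathbb H$. Thus changing the labels in (8) by at most $b$ changes every iterate by at most $nb$ in supremum norm.

Consider a finite network trained with labels bounded by $\bar Z\le3n^2$. Let $\tilde u_t$ be its predictions and $\tilde R_t=Z_t-B_t\tilde u_{t-1}(W_t)$ its residuals. While the parameters stay in the ball of radius $\rho$, integrating (21) along each step gives, at the sample inputs,
$$
\tilde u_t=\check u_t+O\Big(\epsilon\sum_{i\le t}|\tilde R_i|\Big),\qquad\check u_t:=\eta\sum_{i\le t}\tilde R_i\mathcal K_{W_i}.
$$
So $\check u_t$ follows (8), with the $t$th label perturbed by $O(\epsilon\sum_{i<t}|\tilde R_i|)$.

Suppose that $|\tilde R_i|\le4n\bar Z$ for $i<t$. Then these perturbations are $O(\epsilon n^2\bar Z)$, and hence at most $\bar Z$. It follows that $|\tilde R_t|\le2\bar Z+2n\bar Z\le4n\bar Z$. The parameters have then moved by at most $8n^2\bar Z<\rho$. By induction these bounds hold throughout training. Consequently
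$$
|\tilde u_t|\le3n\bar Z,\qquad|\tilde u_t-u_t|\lesssim\epsilon n^3\bar Z
$$
at all sample inputs, where $u_t$ is the recursion (8) with the same labels.

Take $\bar Z=n$ for $\hat\mu$ and $\hat q$. Then take $\bar Z=3n^2$ for $\hat\nu$ and $\hat\omega$, whose labels also carry the first-stage error $O(\epsilon n^4)$. All four predictions are $O(n^3)$ and lie within $O(\epsilon n^5)$ of their infinite-width values. By (1), each $\hat\psi(O_i)$ changes by $O(\epsilon n^8)=O(1/n)$. ∎
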